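# Averaged Preconditioners Have a Critical Dimension: Stability of the Shared Reference in FedMIX-P

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMIX-P anchors its clients to a shared preconditioner, obtained by averaging the operators they return. Its convergence theory assumes that this reference stays bounded. We ask whether it does when each client uses an inverse power $V^{-\alpha}$ of a moving average with decay $\beta$. With Gaussian features, $S$ clients per round and one sample per step, all moments of the reference stay bounded in dimensions below

$$d_*=\frac{S\log\frac{S}{S-1}}{\alpha\log(1/\beta)}.$$

In sufficiently high dimension, the reference grows exponentially almost surely, even for two identical clients. As $\beta\to1$, the threshold $d_*$ is sharp for $\alpha=1$ and every $S\ge2$. For $\alpha<1$ it is correct up to a constant factor, and sharp for isotropic features and many clients. On a smooth convex problem, the two regimes give convergence and exponential divergence of the model, whatever the mixing weights. Damping prevents the explosion, but the reference then adapts to a bounded number of directions, however many clients participate. Geometric, harmonic and state averaging are stable in every dimension.

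## 1 Introduction

FedMIX-P (Liu, 2026) reduces disagreement between federated clients by mixing each local preconditioner with a shared reference $P^r$. The reference is itself learned. Clients start from it and update it on their data, and the server averages the resulting operators. The analysis leaves the local update abstract and requires it to preserve spectral bounds.

Does this loop produce a usable reference under a standard update? Each client is stable on its own, and averaging normally reduces fluctuations. However, an average of inverses exceeds the inverse of the average, and restarting from that average carries the excess into the next round.

To see the effect, take one local step with $P_i=(\beta P^{-1}+(1-\beta)g_ig_i^\top)^{-1}$. By the Sherman–Morrison formula,

$$\log\frac{\det P^{r+1}}{\det P^r}=d\log\frac1\beta+\log\det\Big(I-\frac1S\sum_iu_iu_i^\top\Big),\tag{1}$$

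where $u_i$ is a multiple of $(P^r)^{1/2}g_i$ and $\|u_i\|<1$. Forgetting increases the determinant, and new data decrease it. For one client, the decrease can be arbitrarily large. For $S\ge2$ orthogonal vectors $u_i$, it is at most $S\log\frac S{S-1}$, however large the gradients are.

This suggests a threshold but does not prove one. When $P^r$ is ill conditioned, the vectors $u_i$ align, and the expected decrease has no uniform bound. We handle this by removing the largest eigenvalues from the determinant.

The paper makes three contributions.

- **A critical dimension.** We prove explicit conditions for stability and for almost sure explosion. They match asymptotically for inverse preconditioners at every $S\ge2$, and for inverse roots with many isotropic clients.
- **Consequences for training.** We give a convex problem on which the reference decides whether FedMIX-P converges. With damping, we bound the number of learned directions independently of the dimension, the damping level and the number of clients.
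- **A classification of aggregation rules.** A power mean of the uploaded operators, of order at most one, is stable in every dimension exactly when its order is nonpositive.

## 2 Related Work

**Shared preconditioners in federated learning.** FedPAC (Liu et al., 2026) restarts clients from averaged optimizer states. The FedMIX-P theorem (Liu, 2026) concerns averaged operators, while the practical extensions in that paper average states. Liu points out that the two rules differ. Both analyses assume bounded preconditioners. We derive conditions for boundedness from the update itself.

**Inversion bias.** The bias of averaged inverse Hessians is well known in distributed Newton methods (Wang et al., 2018). Corrections include determinantal weights (Dereziński and Mahoney, 2019), scaled regularization (Dereziński et al., 2020) and shrinkage (Zhang and Pilanci, 2023). Nayak et al. (2026) correct the corresponding bias of inverse roots. These works study the bias of an individual estimate. We study its accumulation when the average becomes every client's next state.

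**Riccati recursions and matrix means.** For $\alpha=1$ and infinitely many clients, our recursion is deterministic and belongs to known families. These include modified Riccati equations (Sinopoli et al., 2004), scatter equations (Kent and Tyler, 1991) and iterations for log-determinant means (Chebbi and Moakher, 2012; Sra, 2016). In the isotropic case this limit reduces to a scalar recursion with an elementary threshold. It does not settle the case of finitely many clients, since a random Riccati recursion can be stochastically bounded even when its mean diverges (Kar et al., 2012). It also gives the constant $1$ in place of $S\log\frac S{S-1}$. To our knowledge, the finite-client threshold and the almost sure explosion are new.

## 3 The Shared Reference

### 3.1 Problem Setup

There are $N$ clients, and the model lies in $\mathbb R^d$. In round $r$, a set $\mathcal S_r$ of $S$ clients starts from $(x^r,P^r)$ and takes $K$ steps with stochastic gradients $g_i^{r,k}$. For mixing weights $\lambda_r\in[0,1]$, FedMIX-P uses

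$$H_i^{r,k}=(1-\lambda_r)P^r+\lambda_rP_i^{r,k},\qquad x_i^{r,k+1}=x_i^{r,k}-\eta_rH_i^{r,k}g_i^{r,k},$$

$$x^{r+1}=x^r-\frac{\gamma_r}{SK}\sum_{i\in\mathcal S_r}\sum_{k=0}^{K-1}H_i^{r,k}g_i^{r,k},\qquad P^{r+1}=\frac1S\sum_{i\in\mathcal S_r}P_i^{r,K}.\tag{2}$$

The initial values and the schedules are deterministic, and $P^0\succ0$.

### 3.2 Moving-Average Preconditioners

Fix $\alpha\in(0,1]$, $\beta\in(0,1)$ and a damping level $\varepsilon\ge0$. An operator $P$ has state $V=P^{-1/\alpha}$, which a client updates by

$$V_i^{r,k+1}=\beta V_i^{r,k}+(1-\beta)(G_i^{r,k}+\varepsilon I).$$

Here $G_i^{r,k}\succeq0$ is a curvature sample, such as a gradient outer product. The exponent $\alpha=1$ gives Newton-type scaling, and $\alpha=1/2$ gives full-matrix RMSProp. Put $b=\beta^K$ and $A_i^r=(1-\beta)\sum_k\beta^{K-1-k}G_i^{r,k}$. Then

$$P^{r+1}=\frac1S\sum_{i\in\mathcal S_r}\big(bV^r+(1-b)\varepsilon I+A_i^r\big)^{-\alpha}.\tag{3}$$

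### 3.3 Other Aggregation Rules

From the same uploads, the server can form the power mean of order $\rho\le1$:

$$P^{r+1}=\Big(\frac1S\sum_i(P_i^{r,K})^\rho\Big)^{1/\rho}.\tag{4}$$

At $\rho=0$ we use the geometric mean $\exp(\frac1S\sum_i\log P_i^{r,K})$. FedMIX-P has $\rho=1$, and state averaging has $\rho=-1/\alpha$. Unless stated otherwise, $\rho=1$.

## 4 Theoretical Analysis

Let $\mathcal F_r$ contain the history before round $r$ and the set $\mathcal S_r$. Matrix norms are operator norms.

**Assumption 4.1 (Gaussian features).** Given $\mathcal F_r$, each selected client independently draws a matrix $Z_i^r\in\mathbb R^{d\times q}$ with independent $N(0,\Sigma_i)$ columns, where $I\preceq\Sigma_i\preceq\chi I$.

Thus $q$ is the number of samples per client per round. With one sample per step, $q=K$.

**Assumption 4.2 (Curvature from sampled features).** $\operatorname{range}A_i^r\subseteq\operatorname{range}Z_i^r$.

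This covers gradient outer products and Hessians of convex losses $\ell(z^\top x,y)$. Labels and dependence on the trajectory are unrestricted.

**Assumption 4.3 (Nondegenerate curvature).** For constants $0<w_-\le w_+$,
$$w_-Z_i^r(Z_i^r)^\top\preceq A_i^r\preceq w_+Z_i^r(Z_i^r)^\top.$$

This stronger condition is needed only for stability. It holds for least-squares Hessians and for the example in Corollary 4.7.

**Notation.** Define

$$c_S=S\log\frac S{S-1},\qquad \kappa=\alpha\log\frac1b,\qquad d_*=\frac{c_Sq}{\kappa},$$

with $c_1=\infty$. For $S\ge2$, $c_S$ decreases from $2\log2$ to $1$. For $t>0$, let

$$d_+(t)=\begin{cases}c_Sq/t+2q\sqrt{3\chi/t}+2q+3,&\alpha=1,\\[2pt] 16\chi q/t+4q+4,&\alpha<1.\end{cases}$$

**Theorem 4.4 (Stability).** Under Assumptions 4.1 and 4.3, suppose that $d<d_*$. Then for every $\theta>0$ and every fixed $P^0$,

$$\sup_{0\le\varepsilon\le1}\ \sup_r\ \mathbb E\big[\|P^r\|^\theta+\|V^r\|^\theta\big]<\infty.$$

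The same conclusion holds in every dimension for rule (4) with $\rho\le0$.

**Theorem 4.5 (Explosion).** Under Assumptions 4.1 and 4.2, let $S\ge2$ and $\varepsilon=0$.

(a) If $d\ge d_+(\kappa)$, then almost surely

$$\liminf_{r\to\infty}\frac1r\log\|P^r\|>\kappa\Big(1-\frac{d_+(\kappa)}d\Big)\ge0.$$

(b) For every $\delta>0$ there is an $n_0$, depending only on $\delta$, with the following property. If $\alpha<1$, $\chi=1$, $S\ge n_0$, $d\ge n_0q$ and $d\ge(1+\delta)d_*$, then every eigenvalue of $P^r$ grows exponentially almost surely.

**Theorem 4.6 (Capacity under damping).** Under Assumptions 4.1 and 4.2, let $S\ge2$, $\varepsilon>0$ and $V^0\succeq\varepsilon I$. For $\tau>1$, let $N_\tau^r$ count the eigenvalues of $V^r$ that are at least $\tau\varepsilon$. Then in every dimension,

$$\limsup_{R\to\infty}\frac1R\sum_{r<R}\mathbb EN_\tau^r\le d_+(\kappa_\tau),\qquad \kappa_\tau=-\alpha\log\Big(b+\frac{1-b}\tau\Big).$$

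If $V^0=\varepsilon I$, the bound holds for every $R$.

**Corollary 4.7 (Convergence and divergence of training).** Let all clients have the loss $|z^\top x-y|$, where $z\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq\chi I$, and $y-z^\top x_*$ is independent standard Gaussian noise. Use one sample per step, $G=gg^\top$, $\varepsilon=0$ and any mixing weights.

(a) Suppose that $d<d_*$, or that the server uses (4) with $\rho\le0$. With $\gamma_r=K\eta_r=(r+1)^{-2/3}$, we have $x^r\to x_*$ almost surely.

(b) Suppose that $S\ge2$ and $d\ge d_+(\kappa)$. For all positive stepsizes with $\log\gamma_r=o(r)$, the norm $\|x^r\|$ grows exponentially almost surely.

This problem satisfies the smoothness, noise and heterogeneity assumptions A.1–A.3 of Liu (2026), with zero heterogeneity.

**Interpretation: more clients can destabilize training.** For $\alpha=1$,

$$1\le d_+(\kappa)/d_*\le1+2\sqrt{3\chi\kappa}+5\kappa,$$

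so the threshold is sharp as $\beta\to1$. When also $\varepsilon=0$, recursion (3) is invariant under linear changes of coordinates. It then suffices that $\Sigma\preceq\Sigma_i\preceq\chi\Sigma$ for some $\Sigma\succ0$, however ill conditioned.

For $\beta=0.999$ and $\alpha=K=q=\chi=1$, the bounds give:

| Clients per round | Stable | Explosive |
|---|---|---|
| 1 | every $d$ | never |
| 2 | $d\le1385$ | $d\ge1501$ |
| 10 | $d\le1053$ | $d\ge1168$ |

In dimension $1300$, the problem of Corollary 4.7 therefore converges with two clients and diverges with ten.

**Role of damping and aggregation.** Damping enforces $P^r\preceq\varepsilon^{-\alpha}I$, and Theorem 4.6 describes the result. Outside a number of directions that is bounded on average, the reference is within a factor $\tau^\alpha$ of the scalar $\varepsilon^{-\alpha}$. State averaging has no such limit. In the example above, with $V^0=\varepsilon I$, its state tends to $\varepsilon I+(1-b^r)\Sigma$ as $S\to\infty$.

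For $0<\rho\le1$, the states under (4) follow (3) with exponent $\alpha\rho$. Every positive order therefore explodes in high dimension, while every nonpositive order is stable. Switching to a stable rule needs no extra communication.

**Scope of the results.** The theorem of Liu (2026) assumes spectral bounds and is not contradicted. The negative results concern dense preconditioners under exact operator averaging. They do not apply to that paper's state-averaging extensions. For $\alpha<1$ outside the setting of Theorem 4.5(b), our two thresholds can differ by a factor of up to $16\chi+8\kappa$.

## 5 Conclusion

Repeated operator averaging limits how quickly data can offset forgetting. As a result, the shared reference has a critical dimension even when all clients have the same distribution. In higher dimensions it explodes or, with damping, stays near a scalar in most directions. Power means of nonpositive order remove the instability. Non-Gaussian features and the exact constant for inverse roots with few clients remain open.

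## Appendix A: Stability and Explosion of the Reference

**Conventions and standard facts.** Write $\mu_1\ge\mu_2\ge\cdots$ for eigenvalues and $\Pi(Y)$ for the orthogonal projector onto the range of $Y$. The symbol $\operatorname{avg}$ denotes an average over ordered pairs $i\ne j$. Expectations within a round are conditional on $\mathcal F_r$. Facts F1–F3 concern positive definite matrices (see Bhatia, 1997).

- **F1.** The map $A\mapsto A^\alpha$ preserves order. For $\alpha<1$, $A^{-\alpha}=\frac{\sin\pi\alpha}\pi\int_0^\infty(A+uI)^{-1}u^{-\alpha}du$.
- **F2.** If $\sum_jL_j^\top L_j=I$, then $(\sum_jL_j^\top T_jL_j)^{-1}\preceq\sum_jL_j^\top T_j^{-1}L_j$.
- **F3.** For integers $s\ge1$, $\operatorname{tr}(B^{1/2}AB^{1/2})^s\le\operatorname{tr}(B^sA^s)$.
- **F4.** A symmetric convex function of the eigenvalues is convex in the matrix (Davis, 1957).
- **F5.** Let $\Xi$ be an $n\times k$ standard Gaussian matrix with $n>k+1$. Then $\mathbb E\operatorname{tr}(\Xi^\top\Xi)^{-1}=k/(n-k-1)$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt k+t$ of $\sqrt n$ (Davidson and Szarek, 2001).
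- **F6.** If $X_r$ is $\mathcal F_{r+1}$-measurable, $\mathbb E[X_r\mid\mathcal F_r]\le D$ and $\sup_r\mathbb EX_r^2<\infty$, then $\limsup R^{-1}\sum_{r<R}X_r\le D$ almost surely. This is the martingale strong law.

### A.1 Averages of projections

**Lemma A.1 (Determinant bounds).** Let $Q_1,\dots,Q_S$ each have $q$ orthonormal columns. Put $\Pi_i=Q_iQ_i^\top$ and $\bar\Pi=\frac1S\sum_i\Pi_i$. For $t\in[0,1]$,

$$\det(I-t\bar\Pi)\le(1-t/S)^{Sq}.\tag{5}$$

If $S\ge2$ and $\omega_{ij}=-\log\det(Q_i^\top(I-\Pi_j)Q_i)$ is finite for all $i\ne j$, then

$$-\log\det(I-\bar\Pi)\le c_Sq+3\operatorname{avg}\omega_{ij}.\tag{6}$$

*Proof.* Let $Q=[Q_1,\dots,Q_S]$. Then $\det(I-t\bar\Pi)=\det(I-tQ^\top Q/S)$. The last matrix is positive semidefinite with diagonal entries $1-t/S$, so Hadamard's inequality gives (5).

For (6), put $O=(Q^\top Q-I)/(S-1)$. Then

$$I-Q^\top Q/S=(1-1/S)(I-O),\qquad \operatorname{tr}O=0,\qquad O\preceq Q^\top Q/S.$$

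The last relation follows from $Q^\top Q\preceq SI$. If $\sigma_l$ are the singular values of $Q_i^\top Q_j$, then $\omega_{ij}=-\sum_l\log(1-\sigma_l^2)\ge\sum_l\sigma_l^2$. Hence

$$\operatorname{tr}O^2\le\frac S{S-1}\operatorname{avg}\omega_{ij}\le2\operatorname{avg}\omega_{ij}.$$

Define the convex nondecreasing function $\phi(x)=-\log(1-(2x-1)_+^2)$ for $x<1$. We have

$$-\log(1-x)\le x+x^2+\phi(x).\tag{7}$$

For $x\le1/2$, the difference of the two sides vanishes at $0$ and has derivative $x(1-2x)/(1-x)$. For $x\ge1/2$, it equals $x+x^2-\log(4x)$, which is increasing and is positive at $1/2$. This proves (7).

The nonzero eigenvalues of $(\Pi_i+\Pi_j)/2$ are $(1\pm\sigma_l)/2$. By F4,

$$\operatorname{tr}\phi(O)\le\operatorname{tr}\phi(\bar\Pi)\le\operatorname{avg}\operatorname{tr}\phi\big(\tfrac12(\Pi_i+\Pi_j)\big)=\operatorname{avg}\omega_{ij}.$$

Summing (7) over the eigenvalues of $O$ proves (6). ∎

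For $m\ge2q+3$, set $\delta_m=\chi q/(m-2q-2)$.

**Lemma A.2 (Gaussian overlap).** Let $S\ge2$ and $n\ge m$. Let $Y_i=C_i^{1/2}\Xi_i$, where the $\Xi_i$ are independent $n\times q$ standard Gaussian matrices. Assume $0\prec C_i\preceq\chi I$ and $\mu_m(C_i)\ge1$. Then $T=I-\frac1S\sum_i\Pi(Y_i)$ is almost surely positive definite, and

$$\mathbb E[-\log\det T]\le q(c_S+3\delta_m),\qquad \mathbb ET^{-1}\preceq(1+4\delta_m)I.$$

*Proof.* Write $\Pi_i=\Pi(Y_i)=Q_iQ_i^\top$. Since $n>2q$, any two of the ranges intersect trivially almost surely. Thus $T\succ0$ and the $\omega_{ij}$ are finite.

Fix $i\ne j$, condition on $Y_j$, and put $C'=C_i^{1/2}(I-\Pi_j)C_i^{1/2}$. Interlacing gives $\mu_l(C')\ge\mu_{l+q}(C_i)$. Moreover,

$$\omega_{ij}=\log\det(\Xi_i^\top C_i\Xi_i)-\log\det(\Xi_i^\top C'\Xi_i).$$

Let $\xi_l$ be independent standard Gaussian vectors in $\mathbb R^q$, and let $B=\sum_{l>q}\mu_l(C_i)\xi_l\xi_l^\top$. Rotation invariance and concavity of $\log\det$ give

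$$\mathbb E\omega_{ij}\le\mathbb E\Big[\log\det\Big(B+\sum_{l\le q}\mu_l(C_i)\xi_l\xi_l^\top\Big)-\log\det B\Big]\le\chi q\,\mathbb E\operatorname{tr}B^{-1}\le q\delta_m.$$

The last step uses $B\succeq\sum_{q<l\le m}\xi_l\xi_l^\top$ and F5. Now (6) proves the first bound.

For the second bound, convexity of the inverse reduces the claim to two clients $i,j$. With $Q=[Q_i,Q_j]$,

$$T^{-1}-I=Q(2I-Q^\top Q)^{-1}Q^\top.$$

The diagonal blocks of $(2I-Q^\top Q)^{-1}$ are $(Q_i^\top(I-\Pi_j)Q_i)^{-1}$ and the same matrix with $i,j$ exchanged. A positive definite $2\times2$ block matrix is at most twice its block diagonal. Therefore $T^{-1}-I$ is at most

$$2Y_i(\Xi_i^\top C'\Xi_i)^{-1}Y_i^\top$$

plus the corresponding term for $j$.

Fix a unit vector $x$ and put $w=C_i^{1/2}x$. Since $\mu_{m-q}(C')\ge1$, the matrix $C'$ dominates a projector $E$ of rank $m-q-1$ with $Ew=0$. Then $\Xi_i^\top w$ is independent of $\Xi_i^\top E\Xi_i$, and F5 gives

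$$\mathbb E\big[w^\top\Xi_i(\Xi_i^\top C'\Xi_i)^{-1}\Xi_i^\top w\big]\le\frac{\|w\|^2q}{m-2q-2}\le\delta_m.$$

Adding the two terms completes the proof. ∎

### A.2 The trimmed determinant

Let $S\ge2$ and $2q+3\le m<d$. Define

$$\Psi(P)=\sum_{l>m}\log\mu_l(P),\qquad D_m=\begin{cases}q(c_S+3\delta_m),&\alpha=1,\\4d\delta_m,&\alpha<1.\end{cases}$$

Let $\tilde P$ have the eigenvectors of $P$ and the eigenvalues $p_l=\min\{\mu_l(P),\mu_m(P)\}$. Its first $m$ eigenvalues are equal, and $\Psi(\tilde P)=\Psi(P)$.

**Lemma A.3 (One-round lower bound).** Under Assumptions 4.1 and 4.2, fix $P=V^{-\alpha}$ and let $P^+=\frac1S\sum_i(V+A_i)^{-\alpha}$. There is a random matrix $0\prec T\preceq I$ with

$$P^+\succeq\tilde P^{1/2}T\tilde P^{1/2},\qquad \mathbb ET^{-1}\preceq(1+4\delta_m)I.$$

Furthermore, $X=-\log\det T$ satisfies

$$\Psi(P^+)\ge\Psi(P)-X,\qquad \mathbb EX\le D_m,\qquad \mathbb EX^2\le d^3(1+4\delta_m).$$

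*Proof.* Assumption 4.2 gives $A_i\preceq tZ_iZ_i^\top$ for all large $t$. Apply Woodbury's identity and let $t\to\infty$. For any $H\succ0$, this yields

$$(H^{-1}+A_i)^{-1}\succeq H^{1/2}\big(I-\Pi(H^{1/2}Z_i)\big)H^{1/2}.\tag{8}$$

The right side is the shorted operator of Anderson and Trapp (1975). Its quadratic form at $x$ is $\min_y\|H^{1/2}(x-Z_iy)\|^2$. By F1, replacing $V$ with $\tilde V=\tilde P^{-1/\alpha}$ can only decrease $P^+$.

For $\alpha=1$, take $H=\tilde P$ and $T=I-\frac1S\sum_i\Pi(\tilde P^{1/2}Z_i)$. Lemma A.2 applies with $C_i=\tilde P^{1/2}\Sigma_i\tilde P^{1/2}/p_m$ and bounds both $\mathbb ET^{-1}$ and $\mathbb EX$.

For $\alpha<1$, let the columns of $U_j$ be the first $j$ eigenvectors. Write

$$(\tilde V+uI)^{-1}=\sum_{j=m}^da_j(u)U_jU_j^\top,\qquad a_j(u)\ge0.$$

Apply (8) to this matrix and minimize each summand over $y$ separately. Integrating with F1 gives

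$$(\tilde V+A_i)^{-\alpha}\succeq\sum_{j=m}^da_jU_j\big(I_j-\Pi(U_j^\top Z_i)\big)U_j^\top,$$

where $a_j=p_j-p_{j+1}$ and $p_{d+1}=0$. The right side is a spectral shorted matrix in the sense of Antezana et al. (2004). Set

$$L_j=\sqrt{a_j}\,U_j^\top\tilde P^{-1/2},\qquad T_j=I_j-\frac1S\sum_i\Pi(U_j^\top Z_i),\qquad T=\sum_{j=m}^dL_j^\top T_jL_j.\tag{9}$$

Then $\sum_jL_j^\top L_j=I$, and Lemma A.2 applies to each $T_j$. By F2, $\mathbb ET^{-1}\preceq(1+4\delta_m)I$. Hence $\mathbb EX\le\mathbb E\operatorname{tr}(T^{-1}-I)\le4d\delta_m$.

In both cases, the numbers $\log\big(p_l/\mu_l(\tilde P^{1/2}T\tilde P^{1/2})\big)$ are nonnegative and sum to $X$. Keeping only the indices $l>m$ proves the bound on $\Psi$. Finally, $X\le d\log\|T^{-1}\|$ and $(\log x)^2\le x$ for $x\ge1$. Thus $\mathbb EX^2\le d^2\,\mathbb E\operatorname{tr}T^{-1}$. ∎

**Lemma A.4 (Choice of $m$).** If $d\ge d_+(t)$, then some $m$ with $2q+3\le m<d$ satisfies

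$$\frac d{d-m}D_m<t\,d_+(t).$$

*Proof.* Write $d_+=d_+(t)$. For $\alpha=1$, put $u=q\sqrt{3\chi/t}$ and $m=2q+2+\lceil u\rceil$. Then $D_m/t\le c_Sq/t+u<d_+-m$. Also $d/(d-m)\le d_+/(d_+-m)$, and the claim follows.

For $\alpha<1$, take $m=2q+2+\lfloor(d-2q-2)/2\rfloor$. Then $(d-m)(m-2q-2)>d(d-4q-4)/4$, so

$$\frac d{d-m}D_m<\frac{16\chi qd}{d-4q-4}\le\frac{16\chi qd_+}{d_+-4q-4}=td_+.\qquad∎$$

**Proof of Theorem 4.5(a).** Choose $m$ by Lemma A.4 with $t=\kappa$. Applying Lemma A.3 to $V=bV^r$ gives

$$\Psi(P^{r+1})\ge\Psi(P^r)+(d-m)\kappa-X_r.$$

Since $\Psi(P)\le(d-m)\log\mu_{m+1}(P)$, F6 shows that almost surely

$$\liminf_{r\to\infty}\frac1r\log\mu_{m+1}(P^r)\ge\kappa-\frac{D_m}{d-m}>\kappa\Big(1-\frac{d_+(\kappa)}d\Big).\tag{10}$$

The same bound follows for $\|P^r\|$. ∎

**Proof of Theorem 4.6.** The claim is trivial if $d<d_+(\kappa_\tau)$. Otherwise, choose $m$ by Lemma A.4 with $t=\kappa_\tau$. By induction, $V^r\succeq\varepsilon I$, so $\Psi(P^r)\le\Psi(\varepsilon^{-\alpha}I)$.

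Put $\hat V=bV^r+(1-b)\varepsilon I$. In passing from $P^r$ to $\hat V^{-\alpha}$, the log-eigenvalue associated with an eigenvalue $v$ of $V^r$ increases by $-\alpha\log(b+(1-b)\varepsilon/v)$. This increase is nonnegative, and it is at least $\kappa_\tau$ when $v\ge\tau\varepsilon$.

The sum $\Psi$ involves the $d-m$ largest eigenvalues of $V^r$. Of these, $\min\{N_\tau^r,d-m\}\ge\frac{d-m}dN_\tau^r$ are at least $\tau\varepsilon$. Lemma A.3 applied to $\hat V$ therefore gives

$$\mathbb E\Psi(P^{r+1})\ge\mathbb E\Psi(P^r)+\kappa_\tau\frac{d-m}d\,\mathbb EN_\tau^r-D_m.$$

Summing over rounds and using Lemma A.4,

$$\frac1R\sum_{r<R}\mathbb EN_\tau^r\le d_+(\kappa_\tau)+\frac{d\,[\Psi(\varepsilon^{-\alpha}I)-\Psi(P^0)]}{(d-m)\kappa_\tau R}.\qquad∎$$

### A.3 The sharp constant for inverse roots

**Proof of Theorem 4.5(b).** Choose $h\in(0,1/4)$ so that

$$C_h:=\frac{1+h}{1-2h}\Big(\frac1{1-h}+2h\Big)+h<1+\delta.$$

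Choose integers $s\ge1$ and $S_0\ge3$ with $(1-h^2)^s\le h^3$ and $(1-2/S_0)^{-s-1}\le1+h$. Put $m=\lceil hd\rceil$. For $n_0$ large enough, the hypotheses imply

$$S\ge S_0,\qquad 144S_0q\le m\le2hd,\qquad 2de^{-m/576}\le h/d.$$

Define $\psi(P)=\sum_{l>m}\mu_l(P)^{-s}$. With $T$ from (9), put

$$X=\log\psi(\tilde P^{1/2}T\tilde P^{1/2})-\log\psi(P),\qquad 0\le X\le s\log\|T^{-1}\|.$$

We show that $\mathbb EX\le C_hsq/d$. By F4, $\log\psi$ is convex, because it is the maximum of the convex functions $\log\sum_{l\in J}\mu_l^{-s}$ over $|J|=d-m$. Also, $T$ is the average of its versions for subsets of $S_0$ clients. It therefore suffices to take $S=S_0$.

*The typical event.* Let $\mathcal G$ be the event that, for each $j\ge m$, all singular values of $U_j^\top[Z_1,\dots,Z_{S_0}]$ lie in $[\frac56\sqrt j,\frac76\sqrt j]$. By F5, $\Pr(\mathcal G^c)\le2de^{-m/288}$.

On $\mathcal G$, we have $\sum_i\Pi(U_j^\top Z_i)\preceq(7/5)^2I_j\preceq2I_j$. Thus $T\succeq(1-2/S_0)I$, and the mean value theorem gives $T^{-s}-I\preceq s(1+h)(I-T)$. Every eigenvalue of $\tilde P^{1/2}T\tilde P^{1/2}$ is at most the corresponding eigenvalue of $\tilde P$. Hence the increase in $\psi$ is at most the increase in the full trace of the $(-s)$th power. By F3,

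$$X\mathbf 1_{\mathcal G}\le s(1+h)\frac{\operatorname{tr}[\tilde P^{-s}(I-T)]}{\psi(P)}.\tag{11}$$

*The expected trace.* Isotropy gives $\mathbb E(I_j-T_j)=(q/j)I_j$, so $\mathbb E(I-T)$ is diagonal in the eigenbasis of $P$. Let $k=\lceil(1-h)d\rceil$. Splitting the sum at $j=k$, the $l$th diagonal entry satisfies

$$\frac q{p_l}\sum_{j\ge\max(l,m)}\frac{a_j}j\le\frac qd\Big[\frac1{1-h}+\frac1h\Big(1-\frac{p_k}{p_l}\Big)_+\Big].$$

If $p_k\ge(1-h^2)p_l$, the second term in brackets is at most $h$. For the remaining indices it is at most $1/h$, and their weights $p_l^{-s}$ sum to at most

$$dh^3p_k^{-s}\le h^2\operatorname{tr}\tilde P^{-s}.$$

Here we used that at least $hd$ indices satisfy $l\ge k$. Since $\operatorname{tr}\tilde P^{-s}\le\frac d{d-m}\psi(P)$, inequality (11) gives $\mathbb E[X\mathbf 1_{\mathcal G}]\le(C_h-h)sq/d$.

*The exceptional event.* We have $\mathbb EX^2\le s^2\,\mathbb E\operatorname{tr}T^{-1}\le2ds^2$. By Cauchy–Schwarz,

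$$\mathbb E[X\mathbf 1_{\mathcal G^c}]\le2sde^{-m/576}\le sh/d.$$

This proves $\mathbb EX\le C_hsq/d$.

Finally, Lemma A.3 with $V=bV^r$ gives $\log\psi(P^{r+1})\le\log\psi(P^r)-s\kappa+X_r$, where $\mathbb EX_r^2\le2ds^2$. Since $c_S\ge1$, we have $\kappa\ge(1+\delta)q/d>C_hq/d$. By F6, $\psi(P^r)$ decays exponentially almost surely. The claim follows from $\mu_d(P^r)\ge\psi(P^r)^{-1/s}$. ∎

### A.4 Stability below the threshold

**Lemma A.5 (Determinant loss at a large reference).** Under Assumption 4.1, for $P=V^{-\alpha}$ put

$$M_i=\big(V+(w_-/b)Z_iZ_i^\top\big)^{-\alpha},\qquad \bar M=\frac1S\sum_iM_i,\qquad X(P)=\log\frac{\det P}{\det\bar M}\ge0.$$

For every $c<c_Sq$, $\Pr(X(P)<c)\to0$ as $\|P\|\to\infty$. This includes the case $S=1$.

*Proof.* Take a sequence with $\|P_n\|\to\infty$. It suffices to treat subsequences along which the eigenbases converge, the first $j\ge1$ eigenvalues diverge, and the others remain bounded. Almost surely, each $Z_i^\top$ is injective on the span of the first $\min(j,q)$ limiting eigenvectors. Fix such an outcome.

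Suppose $j\ge q$. By F1, $M_i^{-1}\succeq((w_-/b)Z_iZ_i^\top)^\alpha$. Hence there is $c'>0$ such that, for large $n$ and all $x$ in the span of the first $q$ eigenvectors of $P_n$,

$$x^\top M_i^{-1}x\ge c'\|x\|^2\ge c'\mu_q(P_n)\,x^\top P_n^{-1}x.$$

Thus $q$ eigenvalues of $P_n^{-1/2}M_iP_n^{-1/2}$ tend to zero, and all are at most $1$. This matrix is therefore at most $I-t_n\Pi_{i,n}$, for a rank-$q$ projector $\Pi_{i,n}$ and some $t_n\to1$. By (5), $\liminf X(P_n)\ge c_Sq$.

Suppose $j<q$, and let $E_n\to E$ be the projectors onto the first $j$ eigenvectors. Then $V_n\succeq c'(I-E_n)$ for some $c'>0$. By injectivity, $c'(I-E)+(w_-/b)Z_iZ_i^\top\succ0$. Hence $\bar M$ remains bounded. Since $\bar M\preceq P_n$, we obtain $X(P_n)\ge\log(\|P_n\|/\|\bar M\|)\to\infty$. ∎

**Proof of Theorem 4.4.** We use a Foster–Lyapunov argument. Put $Y=1+w_+\sum_i\|Z_i\|^2$, which has all moments. Since $P_i^{r,K}\preceq e^\kappa M_i$ and $\|V^{r+1}\|\le\max_i\|V_i^{r,K}\|$, for $\varepsilon\le1$ we have

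$$\det P^{r+1}\le e^{\kappa d-X(P^r)}\det P^r,\qquad \|V^{r+1}\|\le b\|V^r\|+Y.\tag{12}$$

Fix $\theta>0$ and $c\in(\kappa d,c_Sq)$. Choose $t\ge1$ so that

$$\mathbb E(1+Y/t)^{2\alpha d\theta}<e^{\theta(c-\kappa d)}$$

for each of the finitely many client sets. Define

$$\mathcal L(P)=\det P\cdot(t+\|V\|)^{2\alpha d}.$$

Every eigenvalue of $P$ is at least $\|V\|^{-\alpha}$, so $\mathcal L(P)\ge\max\{\|P\|,\|V\|^{\alpha d}\}$. By (12), the conditional expectation of $(\mathcal L(P^{r+1})/\mathcal L(P^r))^\theta$ is at most $J(P^r)$, where

$$J(P)=\mathbb E\Big[e^{\theta(\kappa d-X(P))}\Big(\frac{t+b\|V\|+Y}{t+\|V\|}\Big)^{2\alpha d\theta}\Big].$$

The integrand is dominated by $e^{\theta\kappa d}(1+Y/t)^{2\alpha d\theta}$. As $\|P\|\to\infty$, Lemma A.5 and the choice of $t$ give $\limsup J(P)<1$. As $\|V\|\to\infty$, dominated convergence gives

$$\limsup J(P)\le e^{\theta\kappa d}b^{2\alpha d\theta}=e^{-\theta\kappa d}<1.$$

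Where both $\|P\|$ and $\|V\|$ are bounded, so are $J$ and $\mathcal L$. Therefore

$$\mathbb E\mathcal L(P^{r+1})^\theta\le\zeta\,\mathbb E\mathcal L(P^r)^\theta+C,$$

with $\zeta<1$ and $C$ independent of $r$ and $\varepsilon$. Since $\theta$ is arbitrary, the first claim follows.

For $\rho\le0$, the bound $\|V^{r+1}\|\le\max_i\|V_i^{r,K}\|$ still holds. Concavity of $\log\det$ gives

$$\log\det P^{r+1}\le\frac1S\sum_i\log\det P_i^{r,K},$$

with equality at $\rho=0$. Thus (12) holds with $X(P)=\frac1S\sum_i\log(\det P/\det M_i)$. By the single-client case of Lemma A.5, this quantity tends to infinity in probability as $\|P\|\to\infty$. The argument above now applies with any $c>\kappa d$. ∎

### A.5 Consequences for training

**Proof of Corollary 4.7.** The objective is

$$f(x)=\sqrt{2/\pi}\,\sqrt{1+(x-x_*)^\top\Sigma(x-x_*)}.$$

It is smooth and convex. Its gradient is bounded, and is bounded away from zero outside every neighborhood of $x_*$. The stochastic gradient $g=\operatorname{sign}(z^\top x-y)z$ is unbiased and satisfies $gg^\top=zz^\top$. Thus Assumptions 4.1–4.3 hold with $q=K$.

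(a) Each $H_i^{r,k}$ is positive definite, is determined before its sample is drawn, and has norm at most $e^\kappa\|P^r\|$. Hence $\mathbb E[\|x_i^{r,k}-x^r\|\mid\mathcal F_r]\le C\gamma_r\|P^r\|$. Since $H_i^{r,0}=P^r$, smoothness and (2) give

$$\mathbb E[f(x^{r+1})\mid\mathcal F_r]\le f(x^r)-\frac{\gamma_r}K\mu_d(P^r)\|\nabla f(x^r)\|^2+C'\gamma_r^2\|P^r\|^2.$$

By Theorem 4.4, the last term is almost surely summable. The almost-supermartingale theorem of Robbins and Siegmund (1971) then shows that $f(x^r)$ converges and that the subtracted terms are summable, almost surely.

Theorem 4.4, Markov's inequality and Borel–Cantelli give $\mu_d(P^r)=\|V^r\|^{-\alpha}\ge r^{-1/4}$ eventually. Thus $\sum_r\gamma_r\mu_d(P^r)=\infty$, so $\liminf\|\nabla f(x^r)\|=0$. It follows that $f(x^r)\to f(x_*)$, and hence $x^r\to x_*$.

(b) Fix a selected client $i$ and let $H=H_i^{r,K-1}$. The span of the first $K$ eigenvectors of $P^r$ contains a unit vector orthogonal to that client's first $K-1$ features. Testing $V_i^{r,K-1}$ on this vector gives $\|P_i^{r,K-1}\|\ge\mu_K(P^r)$. With $m$ as in (10), it follows that

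$$\|H\|\ge\tfrac12\mu_K(P^r)\ge\tfrac12\mu_{m+1}(P^r).$$

Condition on $\mathcal F_r$ and on all samples of the round except the last sample $(z,y)$ of client $i$. Let $v$ be a unit top eigenvector of $H$. By (2),

$$v^\top x^{r+1}=a\pm\frac{\gamma_r\|H\|}{SK}\,v^\top z,$$

where $a$ is fixed by the conditioning. The variable $v^\top z$ is Gaussian with variance at least $1$. A union bound over the two signs gives

$$\Pr\big(\|x^{r+1}\|\le\gamma_r\|H\|/r^2\big)\le2SK/r^2.$$

By Borel–Cantelli, almost surely $\|x^{r+1}\|>\gamma_r\mu_{m+1}(P^r)/(2r^2)$ for all large $r$. Together with (10) and $\log\gamma_r=o(r)$, this proves exponential growth. ∎
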